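\documentclass{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ND}{\textup{ND}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Smooth Fictitious Play in $N\times 2$ Potential Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Swenson and Poor showed that in almost all potential games with $N$ players and two actions each, smooth fictitious play with a small smoothing parameter converges almost surely to a point near a pure Nash equilibrium. This paper gives a short proof that assumes only textbook results. For small smoothing the linearized dynamics have a wide spectral gap, and with this gap the strong law for martingales is enough to exclude mixed equilibria. No differential equations or invariant manifolds are used.
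\end{abstract}

\section{Introduction}
In a potential game \cite{MS}, a single function records the gain from every unilateral change of action. Its maximizers over action profiles are pure Nash equilibria (NE), and many learning rules tend to increase it. This alone does not say which equilibria are learned, since a rule that works with mixed strategies might stall at a mixed NE.

Smooth fictitious play (smooth FP) \cite{FK,FL} is such a rule: each player draws an action from a smoothed best response to the past frequencies of the others. Its rest points are called Nash distributions. Swenson and Poor \cite[Theorem 13]{SP} proved that in almost all $N\times2$ potential games, if the smoothing parameter is small, smooth FP converges with probability 1 to a Nash distribution near a pure NE. We give a simpler proof of this theorem, with the same exceptional set of games (Theorem \ref{thm:main}).

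The proof in \cite{SP}, which is the only earlier one we know, combines a Jacobian computation with three results that are not proved there. The first is the convergence theorem of Hofbauer and Sandholm \cite{HS}. It rests on the dynamical systems theory of stochastic approximation (see \cite{BH}) and on Pemantle's nonconvergence theorem \cite{Pem}, whose proof uses invariant manifolds. The second is the theorem of Swenson, Murray and Kar \cite{SMK} that almost all potential games are regular, proved using sign-solvability of matrices, Sard's theorem and a dimension estimate. The third is a bijection between NE and Nash distributions, for which \cite{SP} gives a brief sketch.

We use none of these results. The main saving is in the first. Near a Nash distribution, let $z$ be a suitably scaled coordinate along an eigenvector of the linearized response, with eigenvalue $\mu$. In round $n$, the expected increment of $nz^2$ is approximately
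\[
(2\mu-1)z^2+1/n .
\]
As the smoothing vanishes, every eigenvalue becomes very small or very large in absolute value. The sign of $2\mu-1$ then separates the stable directions from the unstable ones. Summing the increments shows that, on a path converging to an unstable point, the squared unstable component would eventually stay above its own running mean. A nonnegative sequence that tends to zero cannot do this (Lemma \ref{lem:avoid}). The second result is replaced by one application of Sard's theorem to an explicit map of $\R^N$. The third is needed only at pure NE, where the contraction principle gives it.

Several ingredients come from earlier work. The use of regular games and the block estimate in Proposition \ref{prop:gap} follow \cite{SP}. The Lyapunov function is that of \cite{HS,HH}, modified near the boundary. Instability of mixed equilibria in two-player potential games is due to Hofbauer and Hopkins \cite{HH}, and the zero-trace argument for it is standard. A version of Lemma \ref{lem:pure} for population games is in \cite{CC}. Proving regularity by Sard's theorem goes back to Harsanyi \cite{Har}. Our map is Robinson's normal map \cite{Rob}, which here amounts to the Kohlberg--Mertens parametrization of equilibria \cite{KM}. Sard's theorem is applied to the same payoff perturbations of a potential game in \cite{LQSL}.

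The conclusion of Lemma \ref{lem:avoid} is covered by the much more general theorems of \cite{Pem,RT}; our contribution is its short proof. Fast contraction in the stable directions is also exploited in \cite[Theorem 2.2.5]{RT}, by way of the unstable manifold. Sums of squared errors like ours appear in the quadratic strong law for stochastic approximation at a stable point \cite{Pel}.

Section \ref{sec:notation} fixes notation. Section \ref{sec:sfp} defines smooth FP and contains all of the probability. Section \ref{sec:regular} shows that almost all games are regular. Section \ref{sec:nd} establishes the spectral gap and deduces the main result, and Section \ref{sec:concl} gives closing remarks.

\section{Notation}\label{sec:notation}
There are $N$ players, each with actions $0$ and $1$. In a potential game there is a function $u:\{0,1\}^N\to\R$ such that a player who switches action changes her payoff by exactly the change in $u$. Everything below depends only on these changes, so we identify the game with $u\in\R^{2^N}$.

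A mixed strategy profile is a point $x\in\Delta:=[0,1]^N$, where $x_i$ is the probability that player $i$ plays $1$. Let $U(x)$ be the expectation of $u$ when the players randomize independently. The polynomial $U$ is affine in each variable. Hence $\partial_iU(x)$ is the expected advantage of action $1$ over action $0$ for player $i$, and the Hessian $H(x)$ of $U$ has zero diagonal. A point $x\in\Delta$ is a NE if, for every $i$,
\begin{equation}\label{eq:NE}
(1-x_i)\,\partial_iU(x)\le 0\le x_i\,\partial_iU(x).
\end{equation}
That is, $x_i=1$ if $\partial_iU(x)>0$, and $x_i=0$ if $\partial_iU(x)<0$. A NE is \emph{pure} if it lies in $\{0,1\}^N$.

Let $\sigma(t):=1/(1+e^{-t})$. The logit best response with smoothing parameter $\lambda>0$ is the smooth map $b:\Delta\to(0,1)^N$ given by
\[
b_i(x):=\sigma\big(\partial_iU(x)/\lambda\big).
\]
Since $\sigma'(t)=\sigma(t)(1-\sigma(t))\le e^{-|t|}$, we have
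\begin{equation}\label{eq:Db}
\partial_jb_i=\frac{b_i(1-b_i)}{\lambda}H_{ij},\qquad
b_i(1-b_i)\le e^{-|\partial_iU|/\lambda}.
\end{equation}
The fixed points of $b$ are the \emph{Nash distributions}. They form a compact set $\ND(\lambda)$. For $p\in\ND(\lambda)$ put
\[
R:=\diag\big(\sqrt{p_i(1-p_i)}\big),\qquad M:=\lambda^{-1}RH(p)R .
\]
By \eqref{eq:Db}, the Jacobian of $b$ at $p$ is $Db(p)=RMR^{-1}$. It therefore has the same eigenvalues as $M$, which is symmetric and has trace zero.

We write $|\cdot|$ for the Euclidean norm and $A_S$ for the principal submatrix of $A$ with index set $S$. The following standard facts are used.
\begin{itemize}
\item \emph{Sard's theorem.} The critical values of a smooth map from an open subset of $\R^N$ to $\R^N$ form a Lebesgue null set.
\item \emph{Weyl's inequality.} The $k$th largest eigenvalues of symmetric matrices $A$ and $A'$ differ by at most the operator norm of $A-A'$.
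\item \emph{Martingale convergence.} A martingale bounded in $L^2$ converges almost surely.
\item \emph{Kronecker's lemma.} If $0<c_n\uparrow\infty$ and $\sum_n y_n/c_n$ converges, then $\sum_{t\le n}y_t=o(c_n)$.
\end{itemize}

\section{Smooth FP}\label{sec:sfp}
\subsection{Smooth Fictitious Play}
Let $a(n)\in\{0,1\}^N$ be the action profile in round $n$, and let $x(n):=\frac1n\sum_{t=1}^na(t)$. The first profile is arbitrary and may be random. Given the first $n$ rounds, the players choose their next actions independently, and player $i$ plays $1$ with probability $b_i(x(n))$. Writing $\E_n$ for expectation given the first $n$ rounds, we have $\E_n a(n+1)=b(x(n))$ and
\begin{equation}\label{eq:step}
x(n+1)=x(n)+\frac{a(n+1)-x(n)}{n+1}.
\end{equation}
In this section $u$ and $\lambda$ are arbitrary and fixed. Constants in $O(\cdot)$ are deterministic and independent of $n$.

\subsection{Convergence to a Nash Distribution}
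\begin{lemma}\label{lem:conv}
If $\ND(\lambda)$ is finite, then almost surely $x(n)$ converges to a point of $\ND(\lambda)$.
\end{lemma}
\begin{proof}
Choose $\delta\in(0,\frac12)$ with $b(\Delta)\subset[\delta,1-\delta]^N$. Let $\ell$ equal $\sigma^{-1}$ on $[\delta,1-\delta]$, and continue it along its tangent lines at the two endpoints. Then $\ell$ is $C^1$ and $\ell'\ge4$. The $C^2$ function
\[
V(x):=\frac{U(x)}{\lambda}-\sum_{i=1}^N\int_0^{x_i}\ell(s)\,ds
\]
satisfies $\partial_iV(x)=\ell(b_i(x))-\ell(x_i)$ on $\Delta$, so
\[
\nabla V(x)\cdot(b(x)-x)\ge4|b(x)-x|^2 .
\]
Put $f_n:=|b(x(n))-x(n)|$. By \eqref{eq:step} and Taylor's formula,
\[
\E_nV(x(n+1))-V(x(n))\ge\frac{4f_n^2}{n+1}-O(n^{-2}).
\]
Take expectations and sum. As $V$ is bounded on $\Delta$, we get $\sum_nf_n^2/n<\infty$ almost surely. Since $f_{n+1}-f_n=O(1/n)$, the differences
\[
f_{n+1}^3-f_n^3=O(f_n^2/n+n^{-3})
\]
are then absolutely summable. Thus $f_n$ converges, and its limit is $0$ because $\sum_nf_n^2/n<\infty$. It follows that $x(n)$ approaches the finite set $\ND(\lambda)$. Its steps tend to zero, so it converges to one point of that set.
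\end{proof}

\subsection{Unstable Nash Distributions}
The next lemma is the main step of the proof.

\begin{lemma}\label{lem:avoid}
Let $p\in\ND(\lambda)$. If $Db(p)$ has an eigenvalue greater than $2$ and none in $[\frac14,2]$, then $\P(x(n)\to p)=0$.
\end{lemma}
\begin{proof}
Choose an orthogonal matrix $Q$ with $QMQ^T=\diag(\mu_1,\dots,\mu_N)$, and put
\[
z(n):=QR^{-1}(x(n)-p),\quad \xi(n):=QR^{-1}(a(n)-p).
\]
Errors will be measured by
\[
r_n:=|z(n)|^2+\frac1n,\qquad T_n:=\sum_{t<n}r_t .
\]
Note that $T_n\uparrow\infty$ on every path.

\emph{Step 1: One round.}
Abbreviate $z=z(n)$ and $\xi=\xi(n+1)$; both are bounded. In the new coordinates $Db(p)$ is $\diag(\mu_1,\dots,\mu_N)$. The conditional moments of $\xi$ are smooth functions of $x(n)$. At $x(n)=p$, the profile $a(n+1)$ has mean $p$ and covariance $R^2$, so $\xi$ has mean $0$ and covariance $I$. Hence, for each $k$,
\[
\E_n\xi_k=\mu_kz_k+O(|z|^2),\qquad \E_n\xi_k^2=1+O(|z|).
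\]
Fix $k$. From $z(n+1)=(nz+\xi)/(n+1)$ we obtain
\begin{align*}
G_n&:=(n+1)z_k(n+1)^2-nz_k(n)^2\\
&\phantom{:}=2z_k\xi_k-z_k^2+\frac{(\xi_k-z_k)^2}{n+1}.
\end{align*}
Therefore $G_n^2=O(r_n)$ and
\begin{equation}\label{eq:drift}
\E_nG_n=(2\mu_k-1)z_k(n)^2+\frac1n+O(r_n^{3/2}).
\end{equation}

\emph{Step 2: Summation.}
The variable $T_{t+1}$ is determined by the first $t$ rounds, and
\[
\sum_{t\ge2}\frac{r_t}{T_{t+1}^2}\le\sum_{t\ge2}\Big(\frac1{T_t}-\frac1{T_{t+1}}\Big)=\frac1{r_1}\le1 .
\]
So $\sum_{t<n}(G_t-\E_tG_t)/T_{t+1}$ is a martingale bounded in $L^2$, and it converges almost surely. By Kronecker's lemma, $\sum_{t<n}(G_t-\E_tG_t)=o(T_n)$ almost surely. If $x(n)\to p$, then $r_n\to0$, and so $\sum_{t<n}r_t^{3/2}=o(T_n)$. Summing \eqref{eq:drift}, we find that almost surely on the event $\{x(n)\to p\}$, for every $k$,
\begin{equation}\label{eq:sum}
nz_k(n)^2=\sum_{t<n}\Big[(2\mu_k-1)z_k(t)^2+\frac1t\Big]+o(T_n).
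\end{equation}

\emph{Step 3: No path with $z(n)\to0$ satisfies \eqref{eq:sum}.}
Consider such a path. Write $|z(n)|^2=v_n+w_n$, where $v_n$ collects the coordinates with $\mu_k>2$ and $w_n$ those with $\mu_k<\frac14$. The first group is nonempty. Adding \eqref{eq:sum} over each group gives
\begin{align}
nv_n&\ge\sum_{t<n}\Big(3v_t+\frac1t\Big)+o(T_n),\label{eq:v}\\
0\le nw_n&\le\sum_{t<n}\Big(-\frac{w_t}{2}+\frac Nt\Big)+o(T_n).\label{eq:w}
\end{align}
Since $r_t=v_t+w_t+1/t$, inequality \eqref{eq:w} implies
\[
T_n\le(2N+1)\sum_{t<n}\Big(v_t+\frac1t\Big)+o(T_n).
\]
Together with \eqref{eq:v}, this shows that for all large $n$,
\[
nv_n-\sum_{t<n}v_t\ge\frac{T_n}{2N+1}+o(T_n)>0 .
\]
The nonnegative means $m_n:=\frac1n\sum_{t<n}v_t$ satisfy $m_{n+1}-m_n=(v_n-m_n)/(n+1)$, so they are eventually strictly increasing. But $v_n\to0$ forces $m_n\to0$, a contradiction.
\end{proof}

\section{Regular Potential Games}\label{sec:regular}
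We use the same notion of regularity as \cite{SP,SMK}.

\begin{definition}\label{def:regular}
Let $x$ be a NE and let $S:=\{i:0<x_i<1\}$. Then $x$ is \emph{regular} if
\begin{itemize}
\item[(i)] $\partial_jU(x)\ne0$ for every $j\notin S$, and
\item[(ii)] $H_S(x)$ is invertible (this holds vacuously if $S=\emptyset$).
\end{itemize}
A game is \emph{regular} if it has no irregular NE.
\end{definition}

A property holds for \emph{almost all} $N\times2$ potential games if, for each $N$, it holds outside a closed null subset of $\R^{2^N}$.\footnote{The wording in \cite{SP} asks that the set where the property fails be itself closed and null. What is proved there, as here, is that it lies in the closed null set of irregular games.} The following is the two-action case of \cite[Theorem 1]{SMK}, with a direct proof.

\begin{lemma}\label{lem:generic}
The irregular games form a closed null set $Z\subset\R^{2^N}$.
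\end{lemma}
\begin{proof}
\emph{$Z$ is closed.} At a NE $x$ we have $\partial_iU(x)=0$ for $i\in S$. So the matrix
\[
J:=\diag\big(\partial_iU(x)\big)+\diag\big(x_i(1-x_i)\big)H(x)
\]
is block triangular, with determinant
\[
\det H_S(x)\,\prod_{i\in S}x_i(1-x_i)\,\prod_{j\notin S}\partial_jU(x).
\]
Thus $Z$ is the projection of the closed set of pairs $(u,x)\in\R^{2^N}\times\Delta$ that satisfy \eqref{eq:NE} and $\det J=0$. Since $\Delta$ is compact, $Z$ is closed.

\emph{$Z$ is null.} For $c\in\R^N$ let $u^c(a):=u(a)+c\cdot a$. By Fubini's theorem it suffices to show that, for each fixed $u$, the game $u^c$ is regular for almost every $c$. Passing from $u$ to $u^c$ adds $c$ to $\nabla U$ and leaves $H$ unchanged. Let $\pi:\R^N\to\Delta$ replace each coordinate by the nearest point of $[0,1]$, and define the Lipschitz map
\[
\Psi(y):=y-\pi(y)-\nabla U(\pi(y)).
\]
It is smooth off the union $Y$ of the hyperplanes $\{y_j=0\}$ and $\{y_j=1\}$.

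Suppose $x$ is an irregular NE of $u^c$, and put $y:=x+\nabla U(x)+c$. Condition \eqref{eq:NE} for $u^c$ gives $\pi(y)=x$, and hence $\Psi(y)=c$. If (i) fails, then $y_j=x_j\in\{0,1\}$ for some $j$. So $c$ lies in $\Psi(Y)$, which is null as a Lipschitz image of a null set. If (i) holds, then $y_i\in(0,1)$ for $i\in S$ and $y_j\notin[0,1]$ for $j\notin S$. Listing the indices in $S$ first,
\[
D\Psi(y)=\begin{pmatrix}-H_S(x)&0\\ *&I\end{pmatrix}.
\]
This matrix is singular because (ii) fails. So $c$ is a critical value of $\Psi$ on $\R^N\setminus Y$, and these values form a null set by Sard's theorem.
\end{proof}

\section{Nash Distributions in\\ Regular Potential Games}\label{sec:nd}
\subsection{Nash Distributions and Pure Equilibria}
\begin{lemma}\label{lem:pure}
Let $a$ be a pure NE of a regular game. There is a neighborhood $B$ of $a$ in $\Delta$ that, for all small $\lambda$, contains exactly one Nash distribution $p^\lambda(a)$. Moreover, $p^\lambda(a)\to a$ as $\lambda\to0$.
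\end{lemma}
\begin{proof}
By (i), we can take $B$ to be the intersection of $\Delta$ with a closed ball about $a$ on which no $\partial_iU$ vanishes. By \eqref{eq:NE} and \eqref{eq:Db}, $b\to a$ and $Db\to0$ uniformly on $B$ as $\lambda\to0$. So for small $\lambda$, the map $b$ is a contraction of the compact convex set $B$ into itself. Its unique fixed point lies in $b(B)$ and therefore tends to $a$.
\end{proof}

The points $p^\lambda(a)$ are the \emph{pure-strategy Nash distributions}. By the uniqueness in the lemma, they are exactly the Nash distributions that tend to a pure NE as $\lambda\to0$, which is the definition in \cite{SP}.

\subsection{A Spectral Gap at Nash Distributions}
\begin{proposition}\label{prop:gap}
In a regular game, the following hold for all small $\lambda$ and all $p\in\ND(\lambda)$.
\begin{itemize}
\item[(a)] $Db(p)$ has no eigenvalue in $[\frac14,2]$.
\item[(b)] Either $p$ is a pure-strategy Nash distribution, or $Db(p)$ has an eigenvalue greater than $2$.
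\end{itemize}
\end{proposition}
\begin{proof}
Otherwise there is a sequence of pairs $(\lambda,p)$, each violating (a) or (b), along which $\lambda\to0$ and $p$ tends to some $x\in\Delta$. All limits below are along this sequence.

If $\partial_jU(x)\neq0$, then $p_j=\sigma(\partial_jU(p)/\lambda)$ tends to $1$ or $0$ according as $\partial_jU(x)$ is positive or negative, and $R_{jj}/\lambda\to0$ by \eqref{eq:Db}. In particular $x$ is a NE. Let $S$ be as in Definition \ref{def:regular}. By (i), $R_{jj}/\lambda\to0$ for every $j\notin S$, so all entries of $M$ outside the block $M_S$ tend to $0$. By (ii), $\lambda M_S=R_SH_S(p)R_S$ tends to an invertible matrix, so all eigenvalues of $M_S$ tend to infinity in absolute value.

By Weyl's inequality, $|S|$ eigenvalues of $M$ tend to infinity in absolute value and the others tend to $0$. Thus (a) eventually holds. If $S\ne\emptyset$, the largest eigenvalue tends to $+\infty$, because $M$ has trace zero. If $S=\emptyset$, then $x$ is pure and eventually $p=p^\lambda(x)$ by Lemma \ref{lem:pure}. So (b) eventually holds as well, a contradiction.
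\end{proof}

\subsection{Main Result}
\begin{theorem}[Swenson and Poor]\label{thm:main}
For every regular $N\times2$ potential game, and hence for almost all $N\times2$ potential games, there is a $\lambda_0>0$ with the following property. If $0<\lambda<\lambda_0$, then from any initial play the empirical frequencies $x(n)$ of smooth FP converge almost surely to a pure-strategy Nash distribution.
\end{theorem}
\begin{proof}
Almost all games are regular by Lemma \ref{lem:generic}. Fix a regular game, and choose $\lambda_0$ so that Proposition \ref{prop:gap} applies for $\lambda<\lambda_0$. By (a), $Db(p)-I$ is invertible at every $p\in\ND(\lambda)$. So the compact set $\ND(\lambda)$ consists of isolated points and is finite. By Lemma \ref{lem:conv}, $x(n)$ converges almost surely to one of these points. By (a), (b) and Lemma \ref{lem:avoid}, each of them that is not a pure-strategy Nash distribution is the limit with probability $0$.
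\end{proof}

There are finitely many pure NE, so by Lemma \ref{lem:pure} the distance from the limit to the nearest pure NE has a deterministic bound that tends to $0$ with $\lambda$.

\section{Conclusions}\label{sec:concl}
We have proved the theorem of Swenson and Poor without the general theory of stochastic approximation. The proof in \cite{SP} retains from the Jacobian only that each Nash distribution is hyperbolic and whether it is stable. The same computation also shows that there are no slowly contracting directions. Keeping this information reduces the avoidance of mixed equilibria to the identity \eqref{eq:sum} and a comparison of a sequence with its running mean.

\end{document}
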